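# Capacity of the phase-insensitive bosonic dirty paper channel with unrestricted quantum inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the unassisted classical capacity of every single-mode phase-insensitive bosonic Gaussian channel with additive i.i.d. circular Gaussian interference that is known non-causally to the sender. The only restriction on the inputs is a mean photon number constraint: they may be squeezed, non-Gaussian and entangled across channel uses. The result covers all noise levels, including pure loss. The capacity is a maximum over two real parameters and is achieved with coherent states. It decreases strictly with the interference power, so Costa's theorem fails for all of these channels. The converse rests on a new sharp relative entropy inequality for any number of modes, which we prove by a continuous measurement argument. As consequences we obtain the exact capacity per photon, and the secrecy capacity of a Gaussian Gel'fand-Pinsker wiretap channel when the interference is strong and does not reach the eavesdropper. For a thermal-loss channel whose environment is purified by the sender, we show that heterodyning this side information is strictly suboptimal.

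## I. Introduction

Communication over a channel whose random state is known in advance to the sender (Alice), but not to the receiver (Bob), was studied by Gel'fand and Pinsker [1]. The best known instance is due to Costa [2]. He showed that additive Gaussian interference known to Alice does not reduce the capacity of a Gaussian channel, however strong the interference is. The method, called dirty paper coding, has become a basic tool of network information theory.

The model was extended to quantum channels with entanglement assistance in [3], and to classical-quantum channels in [4]. Anshu, Hayashi and Warsi [5] treated fully quantum channels without assistance and in the presence of an eavesdropper (Eve), generalizing the secrecy rate of [6]. Without Eve their rate takes the form $I[U;B]-I[U;S]$. The general unassisted capacity formulas are regularized, and [5] points to the lack of a matching converse for its secrecy rate.

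The quantum counterpart of Costa's problem was formulated by Pereg [7]. For coherent states with homodyne or heterodyne detection, he observed that the interference is harmless. For joint detection he derived a lower bound, which in his example is below the capacity without interference [8], [9]. The latter is the only upper bound we know of in the literature. The question is whether a better code, possibly one using non-classical light, can close this gap.

We show that it cannot, and we find the capacity exactly for all single-mode phase-insensitive Gaussian channels with i.i.d. circular Gaussian interference (Theorem 1). The main step is Theorem 2. It bounds the entropy of a mixture of arbitrary $n$-mode states in terms of the entropy of their classical label and the energy needed to prepare them. To prove it, we mix the ensemble with a Gaussian reference ensemble on a beam splitter and measure the discarded port. On average this never decreases a violation of the inequality, and at complete mixing the violation is zero.

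The closest entropy inequalities are the minimum output entropy theorem [9], the entropy photon-number inequality [10], and the inequalities of Adesso [11] and of Gao and Adesso [12]. The last paper determines the classical capacity of all Gaussian channels without side information. Its relative entropy inequality gives one weight to the entropy of the whole input. Our converse needs weight one on the classical label and weight zero on the conditional quantum state. Second variations in the eigenbasis of an output state are used in [11], [12], and [12] combines them with thermal relaxation and a comparison of weighted norms. Our proof shares these ingredients. Its measurement process is modeled on Eldan's stochastic localization [13], and its energy term is a cost of the Golse-Paul type [14]. The direct part follows [5], [7].

The consequences for photon efficiency, secrecy and entangled side information are collected in Corollary 1.

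## II. Preliminaries

All logarithms are natural. On $n$ modes, $a_1,\dots,a_n$ are the annihilation operators, $\hat N=\sum_j a_j^\dagger a_j$, and $|0\rangle$ is the vacuum. For $s\in\mathbb C^n$, let $W(s)=\exp\sum_j(s_ja_j^\dagger-\bar s_ja_j)$. We write $\gamma_v$ for the law of $n$ independent circular complex Gaussian variables of variance $v$.

Let $g(N)=(N+1)\log(N+1)-N\log N$, so that $g'(N)=\log(1+1/N)$. The thermal state $\tau_N$ has $N$ photons and entropy $g(N)$ in each mode. For $N>0$,

$$-\log\tau_N=g'(N)\hat N+n\log(N+1).\tag{1}$$

We use $D(\rho\|\tau)=\operatorname{Tr}\rho(\log\rho-\log\tau)$ also for unnormalized positive operators.

**Definition 1.** Let $\eta>0$ and $\nu\ge\max\{0,\eta-1\}$. The phase-insensitive Gaussian channel $\Phi_{\eta,\nu}$ maps the coherent state $W(x)|0\rangle$ to $W(\sqrt\eta x)\tau_\nu W(\sqrt\eta x)^\dagger$. The same symbol denotes its tensor powers.

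This family consists of the pure-loss ($\nu=0$), thermal-loss, additive-noise and amplifier channels. We use the following standard facts.

**Fact 1** (Gaussian channels, [15]). We have $\Phi_{\eta',\nu'}\circ\Phi_{\eta,\nu}=\Phi_{\eta'\eta,\,\eta'\nu+\nu'}$. A random displacement with law $\gamma_v$ is $\Phi_{1,v}$. The channel $\Phi_{\eta,\nu}$ turns an input displacement $x$ into the output displacement $\sqrt\eta x$. Its adjoint maps $a_j$ to $\sqrt\eta a_j$ and $a_j^\dagger a_j$ to $\eta a_j^\dagger a_j+\nu$.

**Fact 2** (Thermal relaxation). The semigroup $\mathcal P_t=\Phi_{e^{-t},(1-e^{-t})N}$ has the generator

$$\mathcal L\rho=\sum_j\Big[(N+1)\big(a_j\rho a_j^\dagger-\tfrac12\{a_j^\dagger a_j,\rho\}\big)+N\big(a_j^\dagger\rho a_j-\tfrac12\{a_ja_j^\dagger,\rho\}\big)\Big].$$

Let $\|Z\|_*=\|(\hat N+1)^{1/2}Z(\hat N+1)^{1/2}\|_1$. If $\rho\ge0$ has finite photon number moments of all orders, then $t\mapsto\mathcal P_t\rho$ is continuously differentiable in this norm. For $t\le1$, the norm of its derivative is at most a constant times $\operatorname{Tr}\rho(\hat N+1)^3$. These estimates follow from Hölder's inequality, since $\mathcal P_t$ keeps every moment bounded.

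**Fact 3** (Continuity, [15], [16]). In trace norm, the entropy is continuous on sets of bounded mean photon number, and the relative entropy is lower semicontinuous.

**Fact 4** (Klein's inequality and Duhamel's expansion). Let $\rho=\sum_kp_k|k\rangle\langle k|$ with all $p_k>0$. Let $\Lambda_{kl}=(p_k-p_l)/\log(p_k/p_l)$, read as $p_k$ when $p_k=p_l$. Suppose that $V$ is Hermitian and has finitely many nonzero entries in this basis. Then for every $\rho'\ge0$,

$$D(\rho'\|\rho)\ge\operatorname{Tr}\rho'V+\operatorname{Tr}\rho'-\operatorname{Tr}e^{\log\rho+V},$$

$$\operatorname{Tr}e^{\log\rho+V}=\operatorname{Tr}\rho+\operatorname{Tr}\rho V+\tfrac12\sum_{k,l}\Lambda_{kl}|V_{kl}|^2+O\big(\|V\|^3e^{\|V\|}\big).$$

**Fact 5** (Packing and covering, [15], [17], [18]). Consider a Gaussian ensemble of displaced thermal states, or of shifted classical Gaussian laws, with Holevo information $I$. Draw $\lceil e^{nR}\rceil$ codewords of length $n$ with i.i.d. letters. If $R<I$, the codeword can be decoded with expected average error tending to zero. If $R>I$, the expected trace distance between the average over the codebook and the average over the ensemble tends to zero. The usual proofs by typical projectors apply, as they need only finite entropies.

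## III. Main result

Fix $\Phi_{\eta,\nu}$ and $P,Q>0$. In $n$ uses of the bosonic dirty paper channel, an interference $s\sim\gamma_Q$ is revealed to Alice. If she sends the state $\rho$, Bob receives $W(s)\Phi_{\eta,\nu}(\rho)W(s)^\dagger$.

**Definition 2** (Code and capacity). A code for a uniform message $m\in\{1,\dots,M_n\}$, independent of $s$, consists of

- arbitrary $n$-mode states $\rho_{m,s}$, measurable in $s$, with $\mathbb E_{m,s}\operatorname{Tr}\rho_{m,s}\hat N\le nP$;
- an arbitrary decoding measurement on Bob's $n$ modes.

The capacity $C(P,Q)$ is the supremum of $\liminf_n\frac1n\log M_n$ over sequences of codes whose average error tends to zero. If Eve receives a system $E^n$, the secrecy capacity is defined by requiring in addition that $\|\rho_{ME^n}-\rho_M\otimes\rho_{E^n}\|_1\to0$.

For real vectors $x=(x_0,x_1)$ and $\xi=(\xi_0,\xi_1)$ with $|\xi|^2=Q$ and $\xi_0\neq0$, put

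$$\sigma_i=x_i+\xi_i,\qquad N_0=\nu+\sigma_0^2,\qquad N_1=N_0+\sigma_1^2,$$

$$R(x,\xi)=g(N_1)-g(N_0)-\log(Q/\xi_0^2).$$

**Theorem 1.** *For every channel $\Phi_{\eta,\nu}$ and all $P,Q>0$,*

$$C(P,Q)=\max\big\{R(x,\xi):\ |x|^2=\eta P,\ |\xi|^2=Q\big\}.\tag{2}$$

*The capacity is achieved with coherent-state inputs.*

The maximum exists because $R\to-\infty$ as $\xi_0\to0$. The converse follows from the next theorem.

**Theorem 2.** *Let $n\ge1$, $\nu\ge0$ and $v>0$. Put*

$$N=\nu+v,\qquad\kappa=g'(N),\qquad\Gamma=\frac{\kappa}{1-\kappa v},\qquad G=1+\nu,\qquad\mathcal A=\Phi_{G,\nu}.$$

*For every probability law $p$ on $\mathbb C^n$ and every measurable family of $n$-mode states $\varphi_s$,*

$$D\Big(\int W(s)\mathcal A(\varphi_s)W(s)^\dagger\,p(ds)\,\Big\|\,\tau_N\Big)\le D(p\|\gamma_v)+G\Gamma\int\operatorname{Tr}\varphi_s\hat N\,p(ds).\tag{3}$$

The constant is sharp. For any $u\in\mathbb C^n$, let $p$ be $\gamma_v$ shifted by $\kappa vu$, and let $\varphi_s$ be coherent with amplitude $(1-\kappa v)u/\sqrt G$. Then both sides equal $\kappa|u|^2$.

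**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(a) (Failure of Costa's theorem.) $C(P,Q)$ is strictly decreasing in $Q$. As $Q\to0$ it tends to the interference-free capacity $g(\nu+\eta P)-g(\nu)$, and*

$$\lim_{Q\to\infty}C(P,Q)=\sup_{\sigma\ge0}\Big[1+2\log\big(\sigma+\sqrt{\eta P}\big)-g(\nu+\sigma^2)\Big]>0.\tag{4}$$

*Every maximizer in (2) has $x\cdot\xi<0$. In particular, the lower bound [7, Eq. (11)], which has $x\cdot\xi=0$, is not tight.*

*(b) (Capacity per photon.)*

$$\sup_{P>0}\frac{C(P,Q)}{\eta P}=\lim_{P\to0}\frac{C(P,Q)}{\eta P}=\Big(\frac1{g'(\nu+Q)}-Q\Big)^{-1}.\tag{5}$$

*(c) (Secrecy.) Suppose that Eve's marginal output is $W(\vartheta s)\Phi_{\eta',\nu'}(\rho)W(\vartheta s)^\dagger$ with $\vartheta$ real. Let $e_i=\sqrt{\eta'/\eta}\,x_i+\vartheta\xi_i$. The secrecy capacity equals $C(P,Q)$ if some maximizer in (2) satisfies*

$$g(\nu'+e_0^2+e_1^2)-g(\nu'+e_0^2)\le\log(Q/\xi_0^2).\tag{6}$$

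*When $\vartheta=0$, this holds for all sufficiently large $Q$.*

*(d) (Entangled side information.) Let $\nu=0$ and $\eta<1$. Consider a beam splitter of transmissivity $\eta$ whose second input $S$ is thermal with $Q/(1-\eta)$ photons. Alice holds the other half $S'$ of the two-mode squeezed vacuum purifying $S$. If she must first heterodyne $S'$, the capacity is $C(P,Q)$. If she may apply any channel to $S'^n$, the capacity is strictly larger.*

For pure loss, the number of nats per received signal photon is unbounded when there is no interference. By (5) it is finite for every $Q>0$, and it tends to $2$ as $Q\to\infty$.

## IV. Code construction

Fix $\xi$ as above and $x$ with $|x|^2<\eta P$. Let $U$ and $Z$ be independent standard complex Gaussian variables. Given $U=u$, let $\rho_{AS|u}$ be the classical-quantum state in which $S=\xi_0Z+\xi_1u$ and the input $A$ is coherent with amplitude $(x_0Z+x_1u)/\sqrt\eta$. Bob's output is then $W(\sigma_1u)\tau_{N_0}W(\sigma_1u)^\dagger$. Hence

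$$I[U;B]=g(N_1)-g(N_0),\qquad I[U;S]=\log(Q/\xi_0^2).$$

Choose rates $R$ and $R_1$ with $R_1>I[U;S]$ and $R+R_1<I[U;B]$.

**The codebook:** Draw independent Gaussian codewords $u(m,l)$ for $m\le\lceil e^{nR}\rceil$ and $l\le\lceil e^{nR_1}\rceil$. Let $\Omega_m$ be the average over $l$ of $\bigotimes_j\rho_{AS|u_j(m,l)}$.

**Encoding:** Given $m$ and $s$, Alice prepares the state of $A^n$ in $\Omega_m$ conditioned on $S^n=s$. By Fact 5, the $S^n$ marginal of $\Omega_m$ is within expected distance $o(1)$ of $\gamma_Q$. So the resulting joint state is within expected distance $o(1)$ of $\Omega_m$.

Alice then replaces any coherent state with more than $nP$ mean photons by the vacuum. Averaged over the codebook, the amplitudes in $\Omega_m$ are i.i.d. with variance less than $P$. This replacement therefore occurs with probability $o(1)$.

**Decoding:** On input $\Omega_m$, Bob can decode $(m,l)$ with expected error $o(1)$, by Fact 5. Hence the actual expected error for $m$ is $o(1)$, and some codebook attains it.

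Letting $|x|^2\to\eta P$ proves the direct part of Theorem 1.

## V. Converse analysis

In this section we assume Theorem 2. It is proved in Section VI.

### A. Preparation

**Lemma 1.** *Let $(x,\xi)$ be a maximizer in (2). Then $\sigma_0$, $\sigma_1$ and $\xi_1$ are nonzero. Put $\kappa_i=g'(N_i)$, $k=\sigma_0/\xi_0$ and $\Gamma=\kappa_0/(1-\kappa_0\sigma_0^2)$. There are $\lambda>0$ and $\mu\in\mathbb R$ such that, for all $Y,S\in\mathbb C$,*

$$(\kappa_1-\kappa_0)|Y|^2+\Gamma|Y-kS|^2+|S|^2/\xi_0^2=\lambda|Y-S|^2+\mu|S|^2.\tag{7}$$

*Further,*

$$\lambda\eta P+\mu Q=1+\kappa_1(N_1-\nu)-\kappa_0(N_0-\nu),\qquad\mu Q-1=\lambda\,x\cdot\xi<0.\tag{8}$$

*Proof.* The choice $x_0=\xi_1=0$ gives $R>0$, so $\sigma_1\ne0$ at a maximizer. The function $g(\nu+\sigma_0^2)$ is continuously differentiable in $\sigma_0$, with derivative zero at $\sigma_0=0$, even when $\nu=0$. The Lagrange conditions on the two circles are

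$$\lambda x_0=(\kappa_1-\kappa_0)\sigma_0,\quad\lambda x_1=\kappa_1\sigma_1,\quad\mu\xi_0=\lambda x_0+1/\xi_0,\quad\mu\xi_1=\lambda x_1.\tag{9}$$

The second equation gives $\lambda x_1\ne0$, and the fourth then gives $\xi_1\neq0$. If $\sigma_0=0$, the first gives $x_0=0$ and so $\xi_0=0$, which is impossible.

Consider the quadratic forms

$$\mathcal Q_1=\lambda|Y-S|^2+\mu|S|^2-\kappa_1|Y|^2,\qquad\mathcal Q_0=\mathcal Q_1+\kappa_0|Y|^2-|S|^2/\xi_0^2.$$

Equations (9) say that $(\sigma_i,\xi_i)$ lies in the kernel of the matrix of $\mathcal Q_i$. Hence $\mathcal Q_0=\Gamma'|Y-kS|^2$ with $\Gamma'=\lambda+\kappa_0-\kappa_1$. Applying the matrix of $\mathcal Q_0-\mathcal Q_1$ to $(\sigma_1,\xi_1)$ gives

$$\Gamma'(\sigma_1-k\xi_1)\,(1,-k)=(\kappa_0\sigma_1,\,-\xi_1/\xi_0^2).$$

Thus $\xi_1=\kappa_0\sigma_0\xi_0\sigma_1$ and $\Gamma'(1-\kappa_0\sigma_0^2)=\kappa_0$. So $\Gamma'=\Gamma$, which proves (7). Also $\lambda=\Gamma-\kappa_0+\kappa_1>0$.

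Multiply the four equations (9) by $x_0,x_1,\xi_0,\xi_1$ respectively. Adding all four, or only the last two, gives the equalities in (8). Finally,

$$\lambda\,x\cdot\xi=\sigma_0\xi_0\,\kappa_0\kappa_1\big[(N_1-1/\kappa_1)-(N_0-1/\kappa_0)\big].$$

Here $\sigma_0\xi_0>0$, since the first equation in (9) reads $\lambda\xi_0=\Gamma\sigma_0$. The bracket is negative, because $N(N+1)g'(N)^2<1$ makes $N-1/g'(N)$ strictly decreasing. ∎

### B. Proof of Theorem 1

Take any code, and let $\rho_m$ be Bob's state for message $m$, averaged over $s$. For real $p_1,p_2$ write

$$\langle|p_1Y+p_2S|^2\rangle=\frac1n\sum_j\mathbb E_{m,s}\operatorname{Tr}\rho_{m,s}O_j^\dagger O_j,\qquad O_j=p_1(\sqrt\eta a_j+s_j)+p_2s_j.$$

This is a quadratic form in $(p_1,p_2)$, so (7) remains true inside $\langle\cdot\rangle$. We have $\langle|S|^2\rangle=Q$ and $\langle|Y-S|^2\rangle\le\eta P$. Bob receives on average $\langle|Y|^2\rangle+\nu$ photons per mode.

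By Fact 1, $\Phi_{\eta,\nu}=\mathcal A\circ\Phi_{\eta/G,0}$. For any real $k\ne0$, the output given $(m,s)$ is therefore $W(ks)\mathcal A(\varphi)W(ks)^\dagger$, where $\varphi$ is $\Phi_{\eta/G,0}(\rho_{m,s})$ displaced by $(1-k)s/\sqrt G$. The average of $G\operatorname{Tr}\varphi\hat N$ is $n\langle|Y-kS|^2\rangle$. Theorem 2 with $p=\gamma_{k^2Q}$ gives

$$\frac1n\mathbb E_mD(\rho_m\|\tau_{\nu+v})\le\frac{k^2Q}{v}-1-\log\frac{k^2Q}{v}+\Gamma\langle|Y-kS|^2\rangle.\tag{10}$$

Now take $k$ from Lemma 1 and $v=\sigma_0^2$. Put $J_0=(\kappa_1-\kappa_0)\nu+\log\frac{N_1+1}{N_0+1}$. Then

$$\begin{aligned}\frac1nI[M;B^n]&\le\frac1n\mathbb E_mD(\rho_m\|\tau_{N_1})\\&\overset a=\frac1n\mathbb E_mD(\rho_m\|\tau_{N_0})+(\kappa_1-\kappa_0)\langle|Y|^2\rangle+J_0\\&\overset b\le\lambda\eta P+\mu Q-1-\log(Q/\xi_0^2)+J_0\\&\overset c=R(x,\xi),\end{aligned}\tag{11}$$

where $a$ follows from (1); $b$ follows from (10), (7) and $\lambda>0$; and $c$ follows from (8) and $g(N)=Ng'(N)+\log(N+1)$. Fano's inequality and the Holevo bound complete the proof. ∎

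### C. Proof of Corollary 1

(a) Parametrizing the two circles in (2) by angles shows that $C$ is continuous in $Q$ and has the stated limit at $Q=0$. Steps $a$ and $b$ of (11) also apply, with the same $k,v,\lambda,\mu$, to any other interference power $Q'$. Hence

$$C(P,Q')\le C(P,Q)+\mu(Q'-Q)-\log(Q'/Q).$$

By (8), the upper right derivative of $C$ in $Q$ is negative everywhere. So $C$ is strictly decreasing. The claim $x\cdot\xi<0$ is also in (8).

As $Q\to\infty$, $g(N_1)-\log Q\to1$ uniformly on the two circles. It remains to maximize $\log\xi_0^2-g(\nu+\sigma_0^2)$ subject to $|\xi_0-\sigma_0|\le\sqrt{\eta P}$, which gives (4). The expression in (4) is $2\sqrt{\eta P}/\sigma+O(\sigma^{-2})$ for large $\sigma$, so its supremum is positive.

(b) The upper bound is (10) with $k=1$ and $v=Q$. For the lower bound take $x_0=0$ and $\xi_1=tx_1$. As $P\to0$,

$$R/(\eta P)\to g'(\nu+Q)(1+t)^2-t^2/Q.$$

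The maximum over $t$ is the right side of (5).

(c) The left side of (6) is $I[U;E]$. In Section IV choose $R_1>\max\{I[U;S],I[U;E]\}$. By Fact 5, Eve's state is then within expected distance $o(1)$ of a state independent of $m$. Some codebook makes the sum of the error and this distance $o(1)$. Under (6) the rate approaches $C(P,Q)$, and Theorem 1 is the converse.

If $\vartheta=0$, the left side of (6) is at most $g(\eta'P)$. It suffices to show that $\xi_0$ stays bounded as $Q\to\infty$. Otherwise $g(N_0)-\log\xi_0^2\to1$ along a subsequence. Then $C\to0$ along it, contradicting (4).

(d) Heterodyning $S'$ leaves $S$ in a coherent state whose Gaussian amplitude is in one-to-one correspondence with the outcome. This is exactly the model of Theorem 1.

For the general encoder, modify $\rho_{AS|u}$ by letting $S$ be a coherent state with amplitude $(\xi_0Z+\xi_1u)/\sqrt{1-\eta}$. Then $I[U;B]$ is unchanged, while at a maximizer

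$$I[U;S]=g\Big(\frac Q{1-\eta}\Big)-g\Big(\frac{\xi_0^2}{1-\eta}\Big)<\log\frac Q{\xi_0^2}.$$

Indeed, $g(N)-\log N$ is strictly decreasing and $\xi_1\ne0$. As in [5], Fact 5 and Uhlmann's theorem give a channel on $S'^n$ that prepares $\Omega_m$ up to expected distance $o(1)$. Alice enforces the power constraint by measuring the projector $\{\hat N\le nP\}$ and sending the vacuum on failure. Failure has probability $o(1)$, so the disturbance is $o(1)$. Decoding is as in Section IV. ∎

## VI. Proof of Theorem 2

Write $\gamma=\gamma_v$, $\tau=\tau_N$ and $\ell(x)=x\log x$. For an operator-valued function $f$ on $\mathbb C^n$, let

$$\rho[f]=\int W(s)\mathcal A(f(s))W(s)^\dagger\,\gamma(ds).$$

For a function $r$ with positive values, define

$$\mathcal E(r)=\int\operatorname{Tr}r\hat N\,d\gamma,\qquad F(r)=D(\rho[r]\|\tau)-\int\ell(\operatorname{Tr}r)\,d\gamma-G\Gamma\,\mathcal E(r).$$

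We may assume that the right side of (3) is finite. We must then show that $F(r)\le0$ for $r(s)=\frac{dp}{d\gamma}(s)\,\varphi_s$.

### A. Reduction to regular ensembles

Call $r$ *regular* if it is continuous and bounded, and for some $L$ and $\delta>0$ every $r(s)$ is supported on the subspace $\{\hat N\le L\}$ and satisfies $r(s)\ge\delta|0\rangle\langle0|$. No normalization is imposed. Put $\|r\|=\sup_s\operatorname{Tr}r(s)$. The letter $K$ denotes constants depending only on $n,\nu,v,L,\delta$.

For fixed $L$, the functional $F$ is continuous under bounded almost everywhere convergence. Indeed, $\rho[r]$ then converges in trace norm and in mean photon number, so (1) and Fact 3 apply. By (1), we also have $|F(r)|\le K(1+\|r\|)^2$.

For the given $r$, let $\Pi_i$ be the projector $\{\hat N\le i\}$, and put

$$r^{(i)}=\mathbf 1_{\{\operatorname{Tr}r\le i\}}\,\Pi_ir\Pi_i+i^{-1}|0\rangle\langle0|.$$

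Then $\rho[r^{(i)}]\to\rho[r]$ in trace norm. The last two terms of $F$ converge by dominated convergence. By Fact 3, $F(r)\le\liminf_iF(r^{(i)})$. Each $r^{(i)}$ is a bounded almost everywhere limit of its mollifications, and these are regular. So it suffices to treat regular $r$.

### B. The measurement process

For $t\in[0,\infty]$, put $\alpha=e^{-t/2}$ and $\beta=\sqrt{1-e^{-t}}$. Let $z\sim\gamma_v$ and $\zeta\sim\gamma_1$ be independent. Define the random ensemble

$$r_t(s)=T\,r(\alpha s+\beta z)\,T^\dagger,\qquad T=\alpha^{\hat N}\exp\Big(\beta\sum_j\bar\zeta_ja_j\Big).\tag{12}$$

The operator $T$ describes a beam splitter with a vacuum input whose discarded port is heterodyned. The variable $z$ plays the same role for the classical label.

Since $T$ fixes $|0\rangle$ and does not increase the photon number, $r_t$ is regular with the same $L$ and $\delta$. Also $\|r_t\|\le K(1+|\zeta|)^{2L}\|r\|$. The identity $a_j\alpha^{\hat N}=\alpha\,\alpha^{\hat N}a_j$ shows that two independent steps of lengths $t$ and $t'$ have the same law as one step of length $t+t'$.

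**Lemma 2.** *For regular $r$, let $\Delta_t(r)=\mathbb EF(r_t)-F(r)$. Then $\Delta_t(r)\ge-Kt(1+\|r\|)^2$ for $0<t\le1$, and*

$$\liminf_{t\downarrow0}\Delta_t(r)/t\ge0.$$

This lemma is proved in Section VII. Given the lemma, put $\phi(t)=\mathbb EF(r_t)$. By dominated convergence, $\phi$ is continuous on $[0,\infty]$. We have $\phi(t+t')-\phi(t)=\mathbb E\Delta_{t'}(r_t)$. Lemma 2 and Fatou's lemma show that the lower right derivative of $\phi$ is nonnegative everywhere. So $\phi$ is nondecreasing.

At $t=\infty$ we have $\alpha^{\hat N}=|0\rangle\langle0|$. Hence $r_\infty=x|0\rangle\langle0|$ for a random number $x$ that does not depend on $s$. Then $\rho[r_\infty]=x\tau$ and $F(r_\infty)=\ell(x)-\ell(x)=0$. Therefore $F(r)=\phi(0)\le\phi(\infty)=0$. ∎

## VII. Proof of Lemma 2

Write $\rho=\rho[r]$, $\rho_t=\rho[r_t]$ and $\mathcal E=\mathcal E(r)$. Define

$$m_j(s)=\frac{\operatorname{Tr}a_jr(s)}{\operatorname{Tr}r(s)},\qquad\mathcal E_1=\int|m|^2\operatorname{Tr}r\,d\gamma\le\mathcal E.$$

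### A. The energy and the classical entropy

Evaluating on coherent states shows that $\mathbb E_\zeta\,TXT^\dagger=\Phi_{\alpha^2,0}(X)$. Also, $\alpha s+\beta z$ has law $\gamma$ when $s\sim\gamma$. Hence

$$\mathbb E\,\mathcal E(r_t)=e^{-t}\mathcal E.\tag{13}$$

For fixed $x$, write $\operatorname{Tr}Tr(x)T^\dagger=(1+\epsilon)\operatorname{Tr}r(x)$. Then $\mathbb E_\zeta\epsilon=0$ and

$$\epsilon=2\beta\operatorname{Re}\sum_j\bar\zeta_jm_j(x)+O\big(t(1+|\zeta|)^{2L}\big),$$

uniformly in $x$ and $r$. For $\epsilon\ge-1$ we have $\ell(1+\epsilon)\le\epsilon+\epsilon^2/2+|\epsilon|^3$. Therefore, for $t\le1$,

$$\mathbb E\int\ell(\operatorname{Tr}r_t)\,d\gamma\le\int\ell(\operatorname{Tr}r)\,d\gamma+t\mathcal E_1+Kt^{3/2}\|r\|.\tag{14}$$

### B. The quantum relative entropy

The variables $x=\alpha s+\beta z$ and $x'=\beta s-\alpha z$ are independent with law $\gamma$. They satisfy $s=\alpha x+\beta x'$ and $z=\beta x-\alpha x'$. Average over $\zeta$ and $x'$, and use Fact 1 with $\nu+\beta^2v=\alpha^2\nu+\beta^2N$. This gives

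$$\mathbb E\rho_t=\int W(\alpha x)\,\Phi_{G\alpha^2,\,\nu+\beta^2v}(r(x))\,W(\alpha x)^\dagger\,\gamma(dx)=\mathcal P_t\rho.$$

Next we integrate by parts in $\zeta_j$ and in $x'_j$. We have $\partial_{\bar\zeta_j}T=\beta Ta_j$ and $\partial_{\bar s_j}(WXW^\dagger)=-[a_j,WXW^\dagger]$ for $W=W(s)$. The same averaging then gives

$$\mathbb E\,\zeta_j\rho_t=\beta\,\mathcal P_t\rho[a_jr],\qquad\mathbb E\,z_j\rho_t=\beta\,\mathcal P_t\rho[s_jr]+\alpha\beta v\,[a_j,\mathcal P_t\rho].\tag{15}$$

Define three $n$-tuples of operators by

$$q_j=\rho[a_jr],\qquad w_j=\rho[s_jr]+v[a_j,\rho],\qquad d_j=(N+1)a_j\rho-N\rho a_j.$$

The amplifier satisfies $\sqrt G\,\mathcal A(a_jX)=Ga_j\mathcal A(X)-\nu\mathcal A(X)a_j$. For a coherent state $X$ this follows from $Ga_j\tau_\nu=\nu\tau_\nu a_j$. Differentiating in the amplitude extends it to all $X$ supported on $\{\hat N\le L\}$. Displacing and integrating gives $\sqrt G\,q_j=Ga_j\rho-\nu\rho a_j-\rho[s_jr]$. That is,

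$$d=w+\sqrt G\,q.\tag{16}$$

The operator $\rho$ has finite moments of all orders, each bounded by a constant times $\|r\|$. Also $\delta\tau\le\rho\le\|r\|\,\mathbb I$. By operator monotonicity of the logarithm, $|\log\rho|\le K(1+\|r\|)(\hat N+1)$ as quadratic forms. So $Z\mapsto\operatorname{Tr}Z(\log\rho-\log\tau)$ has norm at most $K(1+\|r\|)$ with respect to $\|\cdot\|_*$, and

$$\mathbb ED(\rho_t\|\tau)-D(\rho\|\tau)=\operatorname{Tr}(\mathcal P_t\rho-\rho)(\log\rho-\log\tau)+\mathbb ED(\rho_t\|\rho).\tag{17}$$

The first term on the right is at least $-Kt(1+\|r\|)^2$, by Fact 2. The second is nonnegative, by Fact 4 with $V=0$. Together with (13) and (14), this proves the first claim of Lemma 2.

To compute the derivative, we work in the eigenbasis of $\rho$, with $p_k$ and $\Lambda_{kl}$ as in Fact 4. Put $\omega_{kl}=\log(p_k/p_l)$, and define

$$b(\omega)=\frac{\omega}{e^\omega-1},\qquad y(\omega)=b(\omega)+\omega,\qquad h(\omega)=\frac{b(\omega)-b(\kappa)}{\kappa-\omega}.$$

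Removable singularities are filled in by continuity. Since $b$ is strictly decreasing and $y$ is strictly increasing, $0<h<1$. We have $p_l=\Lambda_{kl}b(\omega_{kl})$, $p_k=\Lambda_{kl}y(\omega_{kl})$ and $b(\kappa)=\kappa N$. Hence

$$(N+1)p_l-Np_k=\Lambda_{kl}\,(\kappa-\omega_{kl})\,\big(N+h(\omega_{kl})\big).\tag{18}$$

For a positive function $f$ and an $n$-tuple $Z$, define

$$J_f(Z)=\sum_{j,k,l}\frac{|(Z_j)_{kl}|^2}{\Lambda_{kl}\,f(\omega_{kl})}\in[0,\infty].$$

The Cauchy-Schwarz inequality, applied entry by entry, gives

$$J_{f+f'}(Z+Z')\le J_f(Z)+J_{f'}(Z').\tag{19}$$

By Fact 2 and (18), the derivative at $t=0$ of the first term in (17) is

$$\sum_{j,k,l}|(a_j)_{kl}|^2\big((N+1)p_l-Np_k\big)(\omega_{kl}-\kappa)=-J_{N+h}(d).\tag{20}$$

The sum converges absolutely, because every term of $\mathcal L\rho$ has finite norm $\|\cdot\|_*$.

For the second term in (17), let $X_j$ and $Y_j$ be finite matrices in the eigenbasis of $\rho$. Apply Fact 4 with $V=\beta\sum_j(\zeta_jX_j^\dagger+z_jY_j^\dagger)+\text{h.c.}$, and take the expectation using (15). We obtain

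$$\liminf_{t\downarrow0}\frac{\mathbb ED(\rho_t\|\rho)}t\ge\sum_j\Big[2\operatorname{Re}\operatorname{Tr}(X_j^\dagger q_j+Y_j^\dagger w_j)-\sum_{k,l}\Lambda_{kl}\big(|(X_j)_{kl}|^2+v|(Y_j)_{kl}|^2\big)\Big].$$

The supremum of the right side is $J_1(q)+J_v(w)$. If this is infinite, the lemma holds. Otherwise, define

$$M(\omega)=\frac{\nu+h(\omega)}{1-h(\omega)},\qquad\text{so that}\qquad\frac G{\nu+h}=1+\frac1M.$$

By (16) and (19),

$$J_{N+h}(d)\le J_v(w)+GJ_{\nu+h}(q)=J_v(w)+J_1(q)+J_M(q).$$

Combining this with (13), (14), (17) and (20) yields

$$\liminf_{t\downarrow0}\Delta_t(r)/t\ge G\Gamma\mathcal E-\mathcal E_1-J_M(q).\tag{21}$$

### C. Bounding $J_M(q)$

Let $X_j(s)$ be bounded functions with values in the operators on $\{\hat N\le L\}$, and let $Z_j=\rho[X_jr]$. By complete positivity, the block operator

$$\begin{pmatrix}\rho[X_jrX_j^\dagger]&Z_j\\Z_j^\dagger&\rho\end{pmatrix}$$

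is positive. Hence $2\operatorname{Re}\operatorname{Tr}V^\dagger Z_j-\operatorname{Tr}V\rho V^\dagger\le\operatorname{Tr}\rho[X_jrX_j^\dagger]$ for every finite matrix $V$. Optimizing over $V$ gives

$$J_b(Z)\le\sum_j\int\operatorname{Tr}X_jrX_j^\dagger\,d\gamma.\tag{22}$$

Split $q=q'+q''$, where $q'_j=\rho[m_jr]$ and $q''_j=\rho[(a_j-m_j)r]$. For real $x$, (22) gives

$$J_b(xq'+q'')\le x^2\mathcal E_1+(\mathcal E-\mathcal E_1).\tag{23}$$

Since $m_j(s)$ is a scalar, $q_j'^\dagger=\rho[\bar m_jr]$. So (22) gives both $J_b(q')\le\mathcal E_1$ and $J_y(q')=J_b(q'^\dagger)\le\mathcal E_1$. Therefore

$$J_{H_\theta}(q')\le\mathcal E_1,\qquad\text{where}\quad H_\theta=\Big(\frac{1-\theta}b+\frac\theta y\Big)^{-1},\quad\theta\in[0,1].\tag{24}$$

The following scalar lemma, proved in the Appendix, lets us combine (23) and (24).

**Lemma 3.** *There are $c_1,c_2\ge0$ and $\theta_1,\theta_2\in[0,1]$ such that*

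$$M(\omega)\ge\Gamma^{-1}b(\omega)+c_1H_{\theta_1}(\omega)+c_2H_{\theta_2}(\omega)$$

*for all real $\omega$, with equality at $\omega=0$.*

Equality at zero means that $\Gamma^{-1}+c_1+c_2=M(0)$. Divide $q'$ among the three terms in proportion to these weights, and assign $q''$ to the first. Omitting any term with $c_i=0$, we get

$$\begin{aligned}J_M(q)&\overset a\le\Gamma J_b\Big(\frac{q'}{\Gamma M(0)}+q''\Big)+\sum_i\frac{c_i}{M(0)^2}J_{H_{\theta_i}}(q')\\&\overset b\le\frac{\mathcal E_1}{M(0)}+\Gamma(\mathcal E-\mathcal E_1)\\&\overset c\le G\Gamma\mathcal E-\mathcal E_1.\end{aligned}$$

Here $a$ follows from Lemma 3 and (19), and $b$ follows from (23) and (24). For $c$, we use $G\ge1$ and $1/M(0)=G\Gamma-1$. The latter holds because $\nu+h(0)=1/\kappa-v=1/\Gamma$.

The right side of (21) is therefore nonnegative. This completes the proof of Lemma 2. ∎

## VIII. Discussion

We have determined the capacity of the single-mode phase-insensitive bosonic dirty paper channel with i.i.d. circular Gaussian interference. The rate $I[U;B]-I[U;S]$ of [5] needs no regularization here, and non-classical inputs give no gain. Two features differ from Costa's solution. Known interference always lowers the capacity. The optimal Gaussian input is also negatively correlated with the interference, so Alice spends part of her power on cancelling it.

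The converse has two key points. The first is that the process (12) acts on all $n$ modes at once, so no single-letterization is needed. The second is that conditional means are scalars, which gives the two-sided bound (24). That bound is what allows the sharp constant in Theorem 2.

We have not treated phase-sensitive channels, or the secrecy capacity when (6) fails. For entangled side information we have proved a strict gain over heterodyning, but we have not determined the capacity.

## References

[1] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[2] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[3] F. Dupuis, "The capacity of quantum channels with side information at the transmitter," *Proc. IEEE ISIT*, 2009.

[4] H. Boche, N. Cai and J. Nötzel, "The classical-quantum channel with random state parameters known to the sender," *J. Phys. A*, vol. 49, 2016.

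[5] A. Anshu, M. Hayashi and N. A. Warsi, "Secure communication over fully quantum Gel'fand-Pinsker wiretap channel," arXiv:1801.00940.

[6] Z. Goldfeld, P. Cuff and H. H. Permuter, "Wiretap channels with random states non-causally available at the encoder," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[7] U. Pereg, "Bosonic dirty paper coding," arXiv:2101.00595.

[8] V. Giovannetti, S. Guha, S. Lloyd, L. Maccone, J. H. Shapiro and H. P. Yuen, "Classical capacity of the lossy bosonic channel: the exact solution," *Phys. Rev. Lett.*, vol. 92, 2004.

[9] V. Giovannetti, R. García-Patrón, N. J. Cerf and A. S. Holevo, "Ultimate classical communication rates of quantum optical channels," *Nature Photonics*, vol. 8, 2014.

[10] OpenAI, "The entropy photon-number inequality," preprint, github.com/openai/math, 2026.

[11] G. Adesso, "Optimality of Gaussian entanglement of formation," arXiv:2608.01909.

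[12] Y. Gao and G. Adesso, "Entanglement cost and classical capacity of multimode Gaussian states and channels," arXiv:2611.22915.

[13] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[14] F. Golse and T. Paul, "The Schrödinger equation in the mean-field and semiclassical regime," arXiv:1510.06681.

[15] A. S. Holevo, *Quantum Systems, Channels, Information*, 2nd ed., De Gruyter, 2019.

[16] A. Winter, "Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, vol. 347, 2016.

[17] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[18] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

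## Appendix

We prove Lemma 3 in seven steps. Write $b,y$ for the values at $\omega$, and $b_\kappa,y_\kappa$ for the values at $\kappa$. Put $c=h(0)$ and $u=1-e^{-\omega}\in(-\infty,1)$. Then

$$1-b_\kappa=\kappa c,\qquad y_\kappa-1=\kappa(1-c),\qquad1-h=\frac{y_\kappa-y}{\kappa-\omega},$$

$$b=(1-u)y,\qquad H_\theta=\frac b{1-\theta u},\qquad y=\int_0^1\frac{dx}{1-ux}.$$

Since $b_\kappa+y_\kappa=\kappa\coth(\kappa/2)\ge2$, we have $c\le1/2$. Jensen's inequality gives

$$y\ge\frac1{1-u/2},\qquad\frac{2(y-1)}u=\int_0^1\frac{2x\,dx}{1-ux}\ge\frac1{1-2u/3}.\tag{25}$$

**Step 1: Reduction to two cases.** Keep $\kappa$ and $N$ fixed, and recall that $1/\Gamma=\nu+c$. The function

$$R_\nu(\omega)=\frac{\nu+h}{(1-h)\,b}-\nu-c$$

is affine in $\nu\in[0,N]$. It therefore suffices to show, for $\nu=0$ and for $\nu=N$, that $R_\nu(0)>0$ and that there is $\theta\in[0,1]$ with

$$R_\nu(\omega)\ge\frac{R_\nu(0)}{1-\theta u}\quad\text{for all }\omega.\tag{26}$$

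**Step 2: The case $\nu=N$.** Let $u_\kappa=1-e^{-\kappa}=1/(N+1)$. Let $\pi(dx)=dx/(y_\kappa(1-u_\kappa x))$, which is a probability measure on $[0,1]$. We have

$$\frac{N+h}{1-h}=\frac{b-N\omega}{y_\kappa-y},\qquad b-N\omega=\frac{y(u_\kappa-u)}{u_\kappa},\qquad y_\kappa-y=(u_\kappa-u)\,y_\kappa\int\frac{x\,\pi(dx)}{1-ux}.$$

Using $\kappa=u_\kappa y_\kappa$ and $N+c=1/\kappa$, we obtain

$$\frac1{\kappa R_N}=\Big(\int\frac{1-x}{1-ux}\,\pi(dx)\Big)^{-1}-1.$$

The first term on the right is a harmonic mean of the affine functions $u\mapsto(1-ux)/(1-x)$, each of which exceeds $1$. So $1/R_N$ is positive and concave on $u<1$. It lies below its tangent at $u=0$, which we write as $(1-\theta u)/R_N(0)$. This tangent is positive for all $u<1$, so $\theta\in[0,1]$. This proves (26) for $\nu=N$.

**Step 3: An auxiliary monotone function.** We show that

$$\Theta(\omega)=\frac{1/b-y}{(y-1)^2}$$

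is positive and increasing, with $\Theta(0)=1/3$. Let $E=1/b=\int_0^1e^{x\omega}dx$. Then $\Theta=E(E^2-e^\omega)/(e^\omega-E)^2$. Integration by parts gives

$$e^\omega-E=\omega\int_0^1xe^{x\omega}dx,\qquad E^2-e^\omega=\frac{\omega^2}6\int_0^2(1-|x-1|)^3e^{x\omega}dx.$$

This gives positivity and the value at zero. Taking convolutions, we can write $\Theta=\int_0^3f_1e^{x\omega}dx\big/\int_0^2f_2e^{x\omega}dx$ with positive densities $f_1,f_2$. On $[0,1]$ we have $f_1/f_2=x/4$. At $x=1+t\in[1,2)$ we have

$$\frac{f_1}{f_2}=\frac14\cdot\frac{2-t^4-(1-t)^4}{1+3t-3t^2-t^3}.$$

The derivative of the last fraction has the numerator

$$(1-3t)^2+12t^3(1-t)(2-t)+2t^6>0.$$

So $f_1/f_2$ is increasing on $[0,2)$ and infinite on $(2,3)$. Consequently, the numerator of $\Theta'$ satisfies

$$\tfrac12\iint(x-x')\big[f_1(x)f_2(x')-f_1(x')f_2(x)\big]e^{(x+x')\omega}\,dx\,dx'\ge0.$$

**Step 4: A formula for $R_0$.** We have $R_0=b_\kappa(1/b_\kappa-1/b)/(y_\kappa-y)-c$. Substituting $1/b=y+(y-1)^2\Theta$ at $\omega$ and at $\kappa$ gives

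$$R_0(\omega)=A\big[1+2\theta(y-1)\big]+b_\kappa(y-1)^2\,\frac{\Theta(\kappa)-\Theta(\omega)}{y_\kappa-y}.\tag{27}$$

Here $A$ and $\theta$ are given by

$$A=R_0(0)=\frac{c^2}{1-c}=b_\kappa-c+b_\kappa\Theta(\kappa)(y_\kappa-1),\qquad2\theta=\frac{b_\kappa\Theta(\kappa)}A=\frac{1-b_\kappa y_\kappa}{\kappa^2c^2(1-c)}.\tag{28}$$

By Step 3, $\theta>0$ and the last term of (27) is nonnegative. We prove (26) with this $\theta$.

**Step 5: Bounds on $\theta$.** The inequality $b_\kappa+y_\kappa\ge2$ is equivalent to $1-b_\kappa y_\kappa\le(1-b_\kappa)^2$. Hence $2\theta\le1/(1-c)$. Next we use the Wilker-type inequality $b_\kappa+y_\kappa+2b_\kappa y_\kappa\ge4$, which follows from

$$(\cosh\kappa-1)(b_\kappa+y_\kappa+2b_\kappa y_\kappa-4)=\sum_{i\ge2}\frac{(2i-4)\kappa^{2i}}{(2i)!}.$$

It is equivalent to $3(1-b_\kappa y_\kappa)\le(1-b_\kappa)(y_\kappa-1)$, so $2\theta\le1/(3c)$. The two bounds on $2\theta$ give

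$$\theta\le\frac23,\qquad2\theta-1\le\frac c{1-c}=\frac{1-b_\kappa}{y_\kappa-1}\le\frac1{y_\kappa-1}.\tag{29}$$

**Step 6: The case $\nu=0$, $\omega\ge0$.** Here $0\le u<1$. By (27), (25) and (29),

$$\frac{R_0}A\ge1+2\theta(y-1)\ge1+\frac{\theta u}{1-2u/3}\ge\frac1{1-\theta u}.$$

**Step 7: The case $\nu=0$, $\omega<0$.** Here $0<y<1$, and $1/y\le1-u/2$ by (25). So it suffices to prove

$$\frac{R_0}A\ge\frac1{1-2\theta+2\theta/y}.\tag{30}$$

If $2\theta\le1$, then (30) follows from (27), because the arithmetic mean $1-2\theta+2\theta y$ dominates the corresponding harmonic mean.

Suppose that $k=2\theta-1>0$. From (28) and $A(y_\kappa-1)=c(1-b_\kappa)$ we get

$$b_\kappa\big(\Theta(\kappa)-1+c\big)=kAy_\kappa.$$

By Step 3, $\Theta(\omega)\le1/3<1-c$. Hence (27) gives

$$\frac{R_0}A\ge y-k(1-y)+\frac{ky_\kappa(1-y)^2}{y_\kappa-y}=y\Big[1-\frac{k(1-y)}{1+(1-y)/(y_\kappa-1)}\Big]\ge\frac y{1+k(1-y)},$$

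where the last inequality uses (29). This is (30), and the proof of Lemma 3 is complete. ∎
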